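\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CS}{\mathit{CS}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calP}{\mathcal{P}}

\begin{document}

\title{Coalition Structures in Cooperative Graph Games:\\
An Approximation Scheme for Minor Free Graphs\\
and Ratio $(1+\epsilon)\Delta/2$ for Positive Degree $\Delta\ge 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a \emph{Weighted Graph Game (WGG)} the agents are the vertices of a graph with positive and negative edge weights, and a coalition is worth the total weight of its internal edges. Bachrach, Kohli, Kolmogorov and Zadimoghaddam showed that the best partition of the agents into coalitions can be approximated within $18$ on planar graphs, within $O(h^2\log h)$ on graphs excluding an $h$-vertex minor, and within $\Delta+1$ when each agent has at most $\Delta$ positive edges. They asked whether planar graphs admit an approximation scheme.

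We give a $(1+\epsilon)$-approximation that runs in time $2^{O(1/\epsilon)}n$ on planar graphs, and in time $2^{O(1/\epsilon)}n^{O(1)}$ on graphs excluding any fixed minor. For positive degree $\Delta\geq 2$, with arbitrary negative edges, we give a deterministic polynomial time $(1+\epsilon)\Delta/2$-approximation for every fixed $\epsilon>0$. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we prove that $\Delta/2$ is the exact approximation threshold for every fixed $\Delta\ge3$.
\end{abstract}

\section{Introduction}

Suppose a manager must divide a workforce into teams. Some pairs of workers gain from being placed together, other pairs get in each other's way, and most pairs have no effect on one another. Finding the most productive division is computationally hard. How close to it can the manager get when the pattern of interactions is sparse?

The Weighted Graph Games of Deng and Papadimitriou~\cite{DP} model this situation. The gain or loss of each pair is the weight of an edge, so a game with exponentially many coalitions has a short description. Maximizing the total value of a partition of the agents is known as \emph{coalition structure generation}. The same objective appears as clique partitioning, and as social welfare in additively separable hedonic games.

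For general graphs on $n$ vertices the problem is NP-hard to approximate within $n^{1-\epsilon}$ \cite{FKV,BCMSZ}. Bachrach, Kohli, Kolmogorov and Zadimoghaddam~\cite{BKKZ} obtained constant ratios for planar, minor free and bounded degree graphs, and to our knowledge these are the best ratios known. Their algorithms keep every negative edge out of the coalitions and collect a fixed share of the positive weight. They left open the existence of a polynomial time approximation scheme (PTAS) for planar graphs.

\emph{Our contribution}: We improve each of the approximation ratios of~\cite{BKKZ}. In the table below $\epsilon>0$ is any fixed constant, and all the new algorithms are deterministic and run in polynomial time.

\begin{center}
\begin{tabular}{llll}
\hline
Graphs & Ratio in \cite{BKKZ} & New ratio & \\
\hline
planar & $18$ & $1+\epsilon$ & Theorem~\ref{thm:planar}\\
excluding a fixed minor on $h$ vertices & $O(h^2\log h)$ & $1+\epsilon$ & Theorem~\ref{thm:minor}\\
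positive degree $\Delta\ge2$ & $\Delta+1$ & $(1+\epsilon)\Delta/2$ & Theorem~\ref{thm:degree}\\
treewidth $k\ge2$, with $k$ not fixed & $O(k^2)$ & $4(k-1)$ & Theorem~\ref{thm:degenerate}\\
excluding a minor, with $h$ not fixed & $O(h^2\log h)$ & $O(h\sqrt{\log h})$ & Theorem~\ref{thm:degenerate}\\
\hline
\end{tabular}
\end{center}

The planar problem is NP-hard~\cite{BKKZ,VPJ}, so there $1+\epsilon$ is best possible unless $\mathrm{P}=\mathrm{NP}$. Theorem~\ref{thm:hard} shows that the constant $\Delta/2$ is also best possible, for every fixed $\Delta\ge3$, assuming the Unique Games Conjecture (UGC)~\cite{Khot} and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.\footnote{A proof of the UGC was recently announced~\cite{OpenAI}. Given that result, only the assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$ remains. We keep the UGC as an explicit hypothesis. None of the algorithms depends on it.} For instance, when each agent has at most three positive edges, the ratio drops from $4$ to $3/2+\epsilon$, and under these assumptions no constant below $3/2$ is attainable.

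The approximation schemes have short proofs, which combine standard decompositions with an inequality from~\cite{BKKZ}. Most of the new work is in the two bounded degree results. The algorithm cuts the agents into small random groups, so that each positive edge survives with probability about $2/\Delta$, while \emph{no} pair of agents stays together with a larger probability. It then solves each group exactly. The lower bound reduces a unique game to degree $\Delta$ so that, in the negative case, no labeling does much better than satisfying a spanning tree.

Our objective differs from the agreement objective of Correlation Clustering~\cite{BBC} by the total absolute weight of the negative edges. This term can be far larger than our optimum, so approximation schemes for agreements, such as the planar one in~\cite{FLM}, give no ratio here.

{\bf Preliminaries:}
We use the following model.

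\begin{definition}
A WGG is given by a simple graph $G=\langle V,E\rangle$ on $n$ vertices, called agents, and weights $w:E\to\mathbb{Q}\setminus\{0\}$. The value $v(C)$ of a coalition $C\subseteq V$ is the total weight of the edges with both ends in $C$. A coalition structure $\CS$ is a partition of $V$, and $v(\CS)=\sum_{C\in\CS}v(C)$.
\end{definition}

Let $E^+$ be the set of positive edges and $W$ their total weight. The \emph{positive degree} $\Delta$ of the game is the maximum degree of $\langle V,E^+\rangle$. It places no restriction on the negative edges. Running times count an arithmetic operation on weights as one step.

\section{Approximating the Optimal Coalition Structure}

We begin by stating the optimization problem.

\begin{definition}[OPT-CS-WGG]
Given a WGG, find a coalition structure of value $\OPT=\OPT(G)=\max_{\CS}v(\CS)$. An $\alpha$-approximation algorithm returns a structure of value at least $\OPT/\alpha$.
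\end{definition}

Clearly $0\le\OPT\le W$. The algorithms of~\cite{BKKZ} are analyzed against $W$, so they prove that
\begin{equation}\label{eq:rho}
W\le\rho\cdot\OPT
\end{equation}
with $\rho=18$ for planar graphs, with $\rho=O(h^2\log h)$ for graphs excluding an $h$-vertex minor, and with $\rho=\Delta+1$ for all graphs.

\subsection{Hardness Results}

A \emph{linear game} $\calU$ over $\Z_q$ is a set of variables together with a list of equations of the form $\ell(y)-\ell(x)=c$, where $x\neq y$ are variables and $c\in\Z_q$. Equations may repeat. We write $\val(\calU)$ for the largest fraction of equations satisfied by a labeling $\ell$ of the variables with elements of $\Z_q$. A \emph{partial labeling} labels only some of the variables. It satisfies an equation if both variables are labeled and the equation holds. We start from a theorem of Khot, Kindler, Mossel and O'Donnell.\footnote{The instances in~\cite{KKMO} are weighted; weights are removed by rounding them and repeating equations. An equation with the same variable on both sides holds always or never. Unless the answer is evident, such equations form at most a $2\eta$ fraction and can be dropped. Both steps change $\eta$ by only a constant factor.}

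\begin{theorem}[\cite{KKMO}]\label{thm:kkmo}
Assume the UGC. For every $\eta>0$ there is a $q$ such that it is NP-hard to distinguish linear games over $\Z_q$ of value at least $1-\eta$ from those of value at most $\eta$.
\end{theorem}

The next lemma lowers the degree to $\Delta$. It is essential that $\eta$ does not depend on $q$. The proof is in the appendix.

\begin{lemma}\label{lem:sparse}
For every integer $\Delta\ge3$ and every $\gamma\in(0,1)$ there is an $\eta\in(0,\gamma]$ with the following property. For every fixed $q$, a randomized polynomial time algorithm turns a linear game $\calU$ over $\Z_q$ into a linear game $\calU'$ over $\Z_q$ on $N\ge2$ variables, each in exactly $\Delta$ equations, such that:
\begin{itemize}
\item[(a)] $\val(\calU')\ge\val(\calU)$ always holds.
\item[(b)] If $\val(\calU)\le\eta$, then with probability at least $1-e^{-N}$ every partial labeling of $\calU'$ satisfies at most $(1+\gamma)|S|+\gamma N$ equations, where $S$ is its set of labeled variables.
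\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:hard}
Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every fixed $\Delta\ge3$ and $\epsilon>0$, OPT-CS-WGG has no polynomial time $(\Delta/2-\epsilon)$-approximation on games of positive degree at most $\Delta$. This holds even for integer weights in $[-\Delta,\Delta]$.
\end{theorem}

\begin{proof}
Fix a small $\lambda\in(0,1/4)$ and let $\gamma=\lambda^2$. Take $\eta$ from Lemma~\ref{lem:sparse}, and then $q$ from Theorem~\ref{thm:kkmo}. Given a linear game $\calU$ over $\Z_q$, construct $\calU'$, and let $X$ be its set of $N$ variables.

We use the label-extended graph of $\calU'$, as Steurer and Vishnoi~\cite{SV} do for Multicut. The agents are the pairs $(x,t)\in X\times\Z_q$, and we call $\{x\}\times\Z_q$ the \emph{fiber} of $x$. For each equation $\ell(y)-\ell(x)=c$ and each $t\in\Z_q$, add $1$ to the weight between $(x,t)$ and $(y,t+c)$. Join every two agents of the same fiber by an edge of weight $-\Delta$. The positive weights at each agent are integers that sum to $\Delta$, so the positive degree is at most $\Delta$.

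Suppose $\val(\calU)\ge1-\eta$. Then some labeling $\ell$ satisfies at least $(1-\gamma)\Delta N/2$ equations of $\calU'$. The $q$ coalitions $\{(x,\ell(x)+t):x\in X\}$, for $t\in\Z_q$, partition the agents and contain no negative edge. Each of them gains $1$ for every satisfied equation. Hence
\begin{equation}\label{eq:yes}
\OPT\ge(1-\lambda^2)\,\frac{\Delta}{2}\,qN .
\end{equation}

Now suppose that $\val(\calU)\le\eta$ and that the event in Lemma~\ref{lem:sparse}(b) occurs. Take an optimal structure. If a coalition contains two agents of one fiber, making one of them a singleton does not lower the value. So we may assume that the $q$ agents of each fiber lie in $q$ different coalitions. Then $\OPT$ counts the pairs consisting of an equation $\ell(y)-\ell(x)=c$ and a label $t$ for which $(x,t)$ and $(y,t+c)$ share a coalition.

Mark each coalition independently with probability $\lambda/q$. Give $x$ the label $t$ if $(x,t)$ is the only agent of its fiber in a marked coalition, and leave all other variables unlabeled. The set $S$ of labeled variables has $\Ex|S|\le\lambda N$. Consider a pair counted by $\OPT$. With probability at least $(\lambda/q)(1-2\lambda)$, the common coalition of $(x,t)$ and $(y,t+c)$ is marked and the other coalitions meeting the two fibers are not, since there are fewer than $2q$ of those. In that case $x$ receives $t$ and $y$ receives $t+c$. For a fixed equation these events are disjoint for different $t$. Counting satisfied equations in expectation gives
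\[
\frac{\lambda}{q}(1-2\lambda)\,\OPT\le(1+\gamma)\lambda N+\gamma N,
\]
that is,
\begin{equation}\label{eq:no}
\OPT\le\frac{1+\lambda+\lambda^2}{1-2\lambda}\,qN .
\end{equation}
The ratio of the bounds in \eqref{eq:yes} and \eqref{eq:no} tends to $\Delta/2$ as $\lambda\to0$. For small enough $\lambda$, a $(\Delta/2-\epsilon)$-approximation therefore distinguishes the two cases with error probability at most $e^{-2}$. This gives $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proof}

\subsection{Exact Algorithms for Bounded Treewidth Graphs}

OPT-CS-WGG is polynomial on graphs of bounded treewidth~\cite{CS}. Keeping track of all partitions of a bag of size $t$ costs $t^{O(t)}$. On minor free graphs a coloring argument avoids this cost. The planar case of the argument is familiar from correlation clustering; see~\cite{YIF}.

\begin{lemma}\label{lem:dp}
Suppose that every minor of $G$ has a proper $c$-coloring, where $c\geq2$. Given a tree decomposition of $G$ of width $t\ge1$ with $O(n)$ bags, an optimal coalition structure can be found in time $c^{O(t)}n$.
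\end{lemma}

\begin{proof}
Split the coalitions of an optimal structure into their connected components in $G$. This keeps the value. Contracting the components gives a minor of $G$, which we color properly with $c$ colors. No edge joins two components of the same color, so merging each color class again keeps the value. Thus
\[
\OPT=\max_{\phi:V\to\{1,\dots,c\}}\ \sum_{xy\in E:\ \phi(x)=\phi(y)}w(xy).
\]
Root the decomposition and assign each edge to one bag containing its ends. For each bag and each of its at most $c^{t+1}$ colorings, compute the largest contribution of the edges assigned to its subtree, over all extensions of that coloring. An entry equals the contribution of the bag's own edges plus, for each child, the best entry that agrees with it on the shared vertices. Tracing back from the root gives an optimal $\phi$.
\end{proof}

\subsection{An Approximation Scheme for Planar Graphs}

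Appendix II of~\cite{BKKZ} describes an obstacle to Baker's method~\cite{Baker}: the edges inside optimal coalitions may nearly cancel, so that deleting a small fraction of them might destroy the whole value. Inequality~\eqref{eq:rho} limits this cancellation. We charge the loss to $W$ first, and only then compare $W$ with $\OPT$.

\begin{lemma}\label{lem:shift}
Suppose $W\le\rho\cdot\OPT(G)$, and let $X_1,\dots,X_k\subseteq V$ be disjoint. Then $\OPT(G-X_i)\ge(1-2\rho/k)\,\OPT(G)$ for some $i$. Any structure of $G-X_i$ extends to a structure of $G$ of the same value.
\end{lemma}

\begin{proof}
An edge meets at most two of the sets, so for some $i$ the positive edges meeting $X_i$ weigh at most $2W/k$. Remove the agents of $X_i$ from an optimal structure. Losing a negative edge only helps, so the value drops by at most $2W/k\le(2\rho/k)\OPT(G)$. For the last claim, add the agents of $X_i$ as singletons.
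\end{proof}

\begin{theorem}\label{thm:planar}
For every $\epsilon\in(0,1]$, OPT-CS-WGG on planar graphs has a deterministic $(1+\epsilon)$-approximation running in time $2^{O(1/\epsilon)}n$.
\end{theorem}

\begin{proof}
Let $\rho=18$ and $k=\lceil2\rho(1+\epsilon)/\epsilon\rceil$, so that $1-2\rho/k\ge1/(1+\epsilon)$. Run a breadth first search in each component, and let $X_i$ be the set of vertices whose depth is congruent to $i$ modulo $k$. Each component of $G-X_i$ lies within fewer than $k$ consecutive layers. Hence $G-X_i$ has a tree decomposition of width $O(k)$, which can be found in time $O(kn)$ \cite{Baker,Eppstein}. Solve all $k$ games $G-X_i$ by Lemma~\ref{lem:dp} with $c=4$, and extend the best solution by singletons. Lemma~\ref{lem:shift} gives the ratio.
\end{proof}

\subsection{Minor Free Graphs}

For general excluded minors we replace the layers by a decomposition of Demaine, Hajiaghayi and Kawarabayashi.

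\begin{theorem}[\cite{DHK}]\label{thm:dhk}
For every fixed graph $H$ there is a constant $c_H$ with the following property. Given an $H$-minor free graph and an integer $k\ge2$, one can partition its vertices in polynomial time into $k$ sets, such that deleting any one of them leaves treewidth at most $c_Hk$.
\end{theorem}

\begin{theorem}\label{thm:minor}
For every fixed graph $H$ and every $\epsilon\in(0,1]$, OPT-CS-WGG on $H$-minor free graphs has a deterministic $(1+\epsilon)$-approximation running in time $2^{O(1/\epsilon)}n^{O(1)}$. The hidden constants depend only on $H$.
\end{theorem}

\begin{proof}
Let $H$ have $h$ vertices. Take $\rho=O(h^2\log h)$ from~\eqref{eq:rho}, and apply Theorem~\ref{thm:dhk} with $k=\lceil2\rho(1+\epsilon)/\epsilon\rceil$ to obtain $X_1,\dots,X_k$. For each $G-X_i$, a tree decomposition of width at most $2c_Hk+1$ can be found in time $2^{O(c_Hk)}n$ \cite{Korhonen}. Every minor of $G$ is $H$-minor free, and so has average degree $O(h\sqrt{\log h})$ \cite{Thomason}. Greedy coloring therefore shows that Lemma~\ref{lem:dp} applies with $c=O(h\sqrt{\log h})$. Solve each $G-X_i$ exactly and use Lemma~\ref{lem:shift}.
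\end{proof}

The dependence on $\epsilon$ is essentially optimal already for $H=K_6$, under the Exponential Time Hypothesis. Under that hypothesis, Marx~\cite{Marx} showed that planar Independent Set has no PTAS running in time $2^{O((1/\epsilon)^{1-\delta})}n^{O(1)}$ for any $\delta>0$. The reduction from Independent Set to general WGGs in~\cite{BKKZ} preserves approximation ratios and adds a single vertex, so it maps planar graphs to $K_6$-minor free graphs.

\subsection{Bounded Degree Graphs}

We now bound only the positive degree $\Delta$. If $\Delta\le1$, the positive edges form a matching, which gives an optimal structure. So let $\Delta\ge2$.

A connected $\Delta$-regular graph has a spanning tree containing about a $2/\Delta$ fraction of its edges, which suggests the ratio $\Delta/2$. But a subtree used as a coalition also pays for all negative edges among its vertices. The following definition controls that cost.

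\begin{definition}
A random partition of $V$ is \emph{$(p,\delta)$-fair} if every two distinct agents share a part with probability at most $p$, and the ends of every positive edge share a part with probability at least $p-\delta$.
\end{definition}

\begin{lemma}\label{lem:fair}
If $\calP$ is $(p,\delta)$-fair, then $\Ex\sum_{P\in\calP}\OPT(G[P])\ge p\cdot\OPT(G)-\delta W$.
\end{lemma}

\begin{proof}
Let $A\ge0$ and $-B\le0$ be the total positive and negative weight inside the coalitions of an optimal structure. Intersect these coalitions with the parts of $\calP$. This gives a structure of each $G[P]$, and their total expected value is at least $(p-\delta)A-pB\ge p\cdot\OPT(G)-\delta W$.
\end{proof}

We build fair partitions in rounds. Ideally, a round on a graph of maximum degree $d$ contracts a random matching that contains each edge with probability exactly $1/d$, leaving maximum degree at most $2d-2$. Such a random matching need not exist, as a triangle shows for $d=2$. The sets that obstruct it have few outgoing edges, however, so we can afford to contract them whole.

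Let $K$ be a loopless multigraph of maximum degree at most $d$. For a vertex set $S$, let $e_K(S)$ be the number of edges inside $S$, and define its \emph{slack} by
\[
b_K(S)=d|S|-2e_K(S).
\]
The slack is at least the number of edges leaving $S$, and in particular is nonnegative. A nonempty set is \emph{tight} if it induces a connected subgraph and has slack less than $d$. A singleton has slack $d$, so it is not tight. Below, to \emph{compute} a random object means to list its outcomes together with their probabilities.

\begin{lemma}\label{lem:round}
Let $K$ be a simple graph of maximum degree at most $d$, where $d\ge2$. In polynomial time one can compute a random partition of $V(K)$ into singletons, adjacent pairs and tight sets, such that every two vertices share a part with probability at most $1/d$, with equality if they are adjacent.
\end{lemma}

\begin{proof}
We maintain a partition of $V(K)$ into \emph{classes}, each a singleton or a tight set. Initially all classes are singletons. Form a multigraph $K'$ with one node for each class, and one edge for each edge of $K$ between different classes. In addition, attach to each tight class a \emph{pendant} edge leading to a new auxiliary node. At most $d-1$ edges of $K$ leave a tight class, so $K'$ has maximum degree at most $d$.

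By Edmonds' matching polytope theorem~\cite{Edmonds}, the vector with value $1/d$ on every edge is a convex combination of matchings of $K'$, unless some odd set $U$ of nodes has $e_{K'}(U)/d>(|U|-1)/2$. This inequality says that $b_{K'}(U)<d$. In polynomial time we can find either the convex combination or such a set $U$ \cite{PR,GLS}.

Suppose we find $U$; its parity plays no further role. Slack is nonnegative and additive over the components of $K'[U]$, so we may replace $U$ by one component. This component has at least two nodes, so each auxiliary node in it is accompanied by its class. Deleting an auxiliary node from $U$ keeps $U$ connected and changes its slack by $2-d\le0$. Delete all of them. What remains is a nonempty connected set of classes with slack less than $d$, so it contains at least two classes. Their union $T$ is connected in $K$, and
\[
b_K(T)=\sum_{S\in U}b_K(S)-2e_{K'}(U)\le d|U|-2e_{K'}(U)<d .
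\]
Thus $T$ is tight. Merge these classes into $T$ and repeat. There are fewer than $|V(K)|$ merges.

We end with a random matching of $K'$ that contains each edge with probability exactly $1/d$. For each pendant edge in the matching, make its tight class a part. For each other edge in the matching, make the two ends of the corresponding edge of $K$ a part. These parts are disjoint, and the remaining vertices become singletons. Two vertices of the same class share a part exactly when the pendant edge of the class is chosen. Two vertices of different classes share a part exactly when they are adjacent and their edge is chosen. The stated probabilities follow.
\end{proof}

Tight sets may be too large to solve exactly. We prevent this by deleting a few edges.

\begin{lemma}\label{lem:trim}
Let $K$ be a simple graph of maximum degree at most $d$, where $d\ge 2$, and let $r\ge1$ be an integer. In polynomial time one can find disjoint edge sets $D_1,\dots,D_r$ such that, for each $j$, every tight set of $K-D_j$ has at most $L(d,r)=d(d^2r+1)$ vertices.
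\end{lemma}

\begin{proof}
Take a rooted spanning tree of each component. As long as possible, cut off the subtree of a lowest vertex whose current subtree has more than $dr$ vertices, and call it a \emph{piece}. A piece has at most $d^2r+1$ vertices and at least $dr$ tree edges. Put $d$ of these edges in each $D_j$. At most $dr$ vertices of each component belong to no piece.

Let $S$ be tight in $K-D_j$. It lies in one component of $K$. If $a$ edges of $D_j$ have both ends in $S$, then
\[
b_K(S)+2a=b_{K-D_j}(S)<d .
\]
So $S$ contains no whole piece, and at most $d-1$ edges of $K$ leave $S$. Every piece that meets $S$ therefore contains an edge leaving $S$, and there are at most $d-1$ such pieces. Hence $|S|\le(d-1)(d^2r+1)+dr\le L(d,r)$.
\end{proof}

\begin{lemma}\label{lem:partition}
Let $k,r\geq1$ be fixed integers, and let the game have positive degree $\Delta\ge2$. Each of the following can be computed in polynomial time.
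\begin{itemize}
\item[(a)] For fixed $\Delta$: a $\big(\frac{2}{\Delta}(1-2^{-k}),\frac kr\big)$-fair partition whose parts have size bounded in terms of $\Delta,k,r$.
\item[(b)] For arbitrary $\Delta$: a $\big(\frac{2}{\Delta+1}(1-2^{-k}),0\big)$-fair partition whose parts have size at most $2^k$.
\end{itemize}
\end{lemma}

\begin{proof}
For an integer $d_0\ge2$ define $d_{i+1}=2d_i-2$, so that $d_i=2^i(d_0-2)+2$. Then
\begin{equation}\label{eq:telescope}
\prod_{i=0}^{k-1}\Big(1-\frac1{d_i}\Big)=\prod_{i=0}^{k-1}\frac{d_{i+1}}{2d_i}=\frac{d_k}{2^kd_0}=1-p,
\qquad\text{where } p=\frac{2}{d_0}(1-2^{-k}).
\end{equation}

(a) Let $d_0=\Delta$. We maintain a partition $\calP_i$ of $V$ and a simple graph $K_i$ of maximum degree at most $d_i$ whose vertices are the parts of $\calP_i$. Start with singletons and $K_0=\langle V,E^+\rangle$. Round $i$, for $0\le i<k$, uses $d=d_i$ and has three steps.
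\begin{enumerate}
\item Apply Lemma~\ref{lem:trim} to $K_i$, and choose $j\in\{1,\dots,r\}$ uniformly.
\item Draw a partition of $K_i-D_j$ according to Lemma~\ref{lem:round}.
\item Contract its parts in $K_i-D_j$, discard loops and identify parallel edges. This defines $K_{i+1}$ and $\calP_{i+1}$.
\end{enumerate}
Singletons, adjacent pairs and tight sets all have slack at most $2d_i-2$, so $K_{i+1}$ has maximum degree at most $d_{i+1}$. The parts of $\calP_k$ have at most $\prod_{i<k}L(d_i,r)$ agents. Each round has polynomially many outcomes and $k$ is fixed, so all outcomes can be listed in polynomial time.

Whatever happened earlier, two agents in different parts are brought together in round $i$ with probability at most $1/d_i$. By~\eqref{eq:telescope}, they share a part of $\calP_k$ with probability at most $p$.

Now follow a positive edge through the rounds, until it is deleted or its ends are merged. As long as neither has happened, it is represented by an edge of $K_i$. Step 1 deletes that edge with probability at most $1/r$. If it is not deleted, step 2 merges its ends with probability exactly $1/d_i$. So the probability of a deletion is at most $k/r$ in total, and by~\eqref{eq:telescope} the probability that neither event ever happens is at most $1-p$. The ends are therefore merged with probability at least $p-k/r$.

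(b) Let $d_0=\Delta+1$, and maintain instead that $K_i$ has maximum degree at most $d_i-1$. By Vizing's theorem the edges of $K_i$ split into $d_i$ matchings, some possibly empty, which can be found in polynomial time~\cite{MG}. Round $i$ contracts a uniformly random one of them. The new maximum degree is at most $\max(d_i-1,\,2d_i-4)\le d_{i+1}-1$, and the largest part at most doubles. The probability calculation from (a) applies, with no deletions. There are $\prod_{i<k}d_i\le(2^kn)^k$ outcomes.
\end{proof}

\begin{theorem}\label{thm:degree}
For every fixed $\epsilon>0$, OPT-CS-WGG has a deterministic polynomial time algorithm with ratio $(1+\epsilon)\Delta/2$ on games of positive degree $\Delta\ge2$. The negative edges are arbitrary, and $\Delta$ need not be fixed.
\end{theorem}

\begin{proof}
Assume $\epsilon\le1$ and choose $k$ with $2^{-k}\le\epsilon/4$. If $\Delta<4/\epsilon$, use Lemma~\ref{lem:partition}(a) with $r=\lceil2k\Delta(\Delta+1)/\epsilon\rceil$. Otherwise use Lemma~\ref{lem:partition}(b). In both cases the part sizes are bounded in terms of $\epsilon$. For each listed partition, solve every part by exhaustive search, and return the best resulting structure.

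By Lemma~\ref{lem:fair} and the bound $W\le(\Delta+1)\OPT$, its value in the first case is at least
\[
\Big(\frac2\Delta\Big(1-\frac\epsilon4\Big)-\frac{k(\Delta+1)}{r}\Big)\OPT\ \ge\ \frac2\Delta\Big(1-\frac\epsilon2\Big)\OPT .
\]
In the second case it is at least $\frac{2}{\Delta+1}(1-\frac\epsilon4)\OPT\ge\frac2\Delta(1-\frac\epsilon4)^2\OPT\ge\frac2\Delta(1-\frac\epsilon2)\OPT$. Finally, $1-\epsilon/2\ge1/(1+\epsilon)$.
\end{proof}

With $k=1$, Lemma~\ref{lem:partition}(b) gives back the $(\Delta+1)$-approximation of~\cite{BKKZ}. With $k=2$ it already gives ratio $\frac23(\Delta+1)$, using coalitions of at most four agents.

\subsection{Degeneracy and Treewidth Based Approximations}

The running time in Theorem~\ref{thm:minor} depends on the excluded minor. We close with an algorithm whose running time is one fixed polynomial for all graphs. A graph is \emph{$d$-degenerate} if its vertices can be ordered so that each has at most $d$ earlier neighbors. Repeatedly removing a vertex of minimum degree finds such an order, in reverse, for the least possible $d$.

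\begin{theorem}\label{thm:degenerate}
There is a deterministic polynomial time algorithm that, on any $d$-degenerate graph with $d\ge2$, finds a coalition structure of value at least $W/(4(d-1))$. In particular it has ratio $4(k-1)$ on graphs of treewidth $k\ge2$, and ratio $O(h\sqrt{\log h})$ on graphs excluding an $h$-vertex minor.
\end{theorem}

\begin{proof}
Fix the order. Let $N^+(y)$ and $N^-(y)$ be the earlier neighbors of $y$ along positive and negative edges, and put $\mu=1/(2(d-1))\le1/d$. Placing $x\in N^+(y)$ together with $z\in N^-(y)$ will prevent us from using the edge $xy$. For every such triple $(x,z,y)$, we therefore add $\mu\,w(xy)$ to a \emph{penalty} $c(x,z)$ on the unordered pair $\{x,z\}$. Each positive edge serves as $xy$ in at most $d-1$ triples, so the penalties sum to at most $\mu(d-1)W=W/2$.

Process the vertices in order. Call a current coalition \emph{open} for $y$ if it meets $N^+(y)$ and avoids $N^-(y)$. For an open coalition $C$, let
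\[
g(y,C)=\sum_{x\in C\cap N^+(y)}w(xy)-\sum_{x\in C}c(x,y).
\]
If some $g(y,C)$ is positive, $y$ joins a coalition that maximizes it, and we call this maximum $g(y)$. Otherwise $y$ starts a new coalition and $g(y)=0$. No coalition ever contains a negative edge. Hence the final structure $\CS$ satisfies $\sum_yg(y)=v(\CS)-c_{\rm in}$, where $c_{\rm in}$ is the total penalty of the pairs that share a coalition.

Let $B(y)$ be the total weight of the edges $xy$ with $x\in N^+(y)$ for which the coalition of $x$ is not open for $y$. Such an $x$ shares a coalition with some $z\in N^-(y)$, and the triple $(x,z,y)$ contributes $\mu\,w(xy)$ to $c_{\rm in}$. Thus $\mu\sum_yB(y)\le c_{\rm in}$. At most $d\le1/\mu$ coalitions are open for $y$, so
\[
g(y)\ge\mu\sum_{C\text{ open}}g(y,C)\ge\mu\Big(\sum_{x\in N^+(y)}w(xy)-B(y)-\sum_{x\text{ before }y}c(x,y)\Big).
\]
Summing over $y$ gives $v(\CS)-c_{\rm in}\ge\mu W-c_{\rm in}-\mu W/2$, that is, $v(\CS)\ge\mu W/2=W/(4(d-1))$.

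Graphs of treewidth $k$ are $k$-degenerate, and graphs excluding an $h$-vertex minor are $O(h\sqrt{\log h})$-degenerate~\cite{Thomason}.
\end{proof}

Every $n$-vertex graph has treewidth below $n$ and excludes $K_{n+1}$. By the $n^{1-\epsilon}$ hardness of the general problem~\cite{FKV}, no algorithm with one fixed polynomial running time achieves $O(k^{1-\epsilon})$ or $O(h^{1-\epsilon})$, unless $\mathrm{P}=\mathrm{NP}$.

\section{Conclusions and Related Work}

We gave approximation schemes for coalition structure generation in WGGs on planar graphs and on graphs excluding a fixed minor, answering the question of~\cite{BKKZ}. For every fixed positive degree $\Delta\geq3$ we showed that the approximation threshold is $\Delta/2$, where the lower bound assumes the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

The closest earlier work is~\cite{BKKZ}, from which we take inequality~\eqref{eq:rho} and the use of edge colorings. Voice, Polukarov and Jennings~\cite{VPJ} study exact algorithms on graph classes for a more general family of valuations. Bullinger et al.~\cite{BCMSZ} restrict the weights instead of the graph, and obtain a randomized $O(\log n)$-approximation when the total weight is nonnegative.

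Applying Baker's method to signed weights by first comparing the optimum with the total weight is an idea used by Bansal, Bravyi and Terhal~\cite{BBT} for planar Ising models. Hermelin, Kellerhals, Niedermeier and Pugatch~\cite{HKNP} give approximation schemes for $\pm1$ quadratic programs on apex-minor free graphs, and on all minor free graphs when the weights are $\pm1$. Those objectives also reward cutting a negative edge, and ours does not. Mezei, Wrochna and \v{Z}ivn\'y~\cite{MWZ} treat constraint problems whose payoffs are nonnegative or $-\infty$. This corresponds to forbidding negative edges inside coalitions, and does not include finite negative weights.

Levinger, Hazon, Simola and Azaria~\cite{LHSA} repeatedly merge maximum matchings to form coalitions of bounded size. We use a similar sequence of contractions, but choose them to equalize probabilities, which is what handles negative weights. For Max 2-CSP of degree $d$, Lee and Manurangsi~\cite{LM} give a $(d+1)/2$-approximation, and prove hardness $d/2-o(d)$ under the UGC with randomized reductions. Neither result transfers directly. Our games have negative payoffs and unbounded total degree, and our reduction needs linear equations and works for each $\Delta\ge3$. Lemma~\ref{lem:sparse} follows the random sparsification approach of Trevisan~\cite{Trevisan} and of~\cite{LM}. The union bound in~\cite{LM} requires soundness close to the inverse of the alphabet size, and our weighted count removes that requirement.

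Several questions remain. The reduction behind Theorem~\ref{thm:hard} is randomized, and a deterministic one would weaken the assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$ to $\mathrm{P}\ne\mathrm{NP}$. In its instances the number of negative edges at an agent is a constant that may be much larger than $\Delta$, so the threshold for bounded \emph{total} degree is still open. Finally, we do not know whether ratio $O(h)$ is attainable on graphs excluding an $h$-vertex minor in time independent of $h$.

\section{Appendix: Detailed Proof of Lemma~\ref{lem:sparse}}

\begin{proof}
Set $\theta=1/(1+\gamma)$ and $\beta=\exp((2\Delta+3)/\gamma)$. Choose $\tau\in(0,1)$ with $2\beta\tau^{1-\theta}\le1/2$, and let $\eta=\min(\gamma,\tau/(2\beta))$. None of these constants depends on $q$.

\medskip
\noindent\underline{The construction.}~
Let $s_0=s_0(q)\geq1$ be an integer such that $(s+1)^{q+1}\le e^s$ for all $s\ge s_0$. Repeat each equation of $\calU$ exactly $s_0$ times and discard unused variables. This preserves the value. Write the resulting equations as $\ell(b_j)-\ell(a_j)=c_j$ for $j=1,\dots,m$. Each variable $u$ occurs in some number $s_u\ge s_0$ of them. Replace $u$ by a \emph{cloud} $X_u$ of $s_u$ new variables. The union $X$ of the clouds has size $N=\sum_us_u=2m$.

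For each $i\in\{1,\dots,\Delta\}$ and each $u$, independently choose a uniformly random bijection $\sigma_{i,u}$ from the equations containing $u$ to $X_u$. Put $x_{ij}=\sigma_{i,a_j}(j)$ and $y_{ij}=\sigma_{i,b_j}(j)$. The game $\calU'$ consists of the $\Delta m$ equations
\[
\ell(y_{ij})-\ell(x_{ij})=c_j .
\]
Every variable occurs exactly once for each $i$. Giving all of $X_u$ the label of $u$ preserves the fraction of satisfied equations, which proves (a).

\medskip
\noindent\underline{A weight for each partial labeling.}~
Assume now that $\val(\calU)\le\eta$. View a partial labeling as a map $\ell:X\to\Z_q\cup\{\bot\}$, where $\bot$ means unlabeled. Let $S$ be its set of labeled variables, and $F$ the set of indices $(i,j)$ of the equations it satisfies. Let $f_u(t)$ be the fraction of $X_u$ that $\ell$ maps to $t\in\Z_q\cup\{\bot\}$. We call the family $(f_u)$ the \emph{profile} of $\ell$. For $x\in X_u$ put $p(x)=f_u(\ell(x))\in(0,1]$. Define
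\[
A(\ell)=\prod_{x\in X}p(x),\qquad
R(\ell)=\prod_{(i,j)\in F}\frac{\beta}{\min\big(p(x_{ij}),p(y_{ij})\big)^{\theta}},\qquad
Z=\sum_{\ell}A(\ell)R(\ell).
\]
For fixed $\ell$, the factor $A(\ell)$ is deterministic and $R(\ell)$ is random. We show that $Z$ is large if any partial labeling violates the bound in (b), and that its expectation is much smaller.

\medskip
\noindent\underline{A violation makes $Z$ large.}~
Suppose the bound is violated, and choose $\ell$ maximizing $|F|-(1+\gamma)|S|$. The maximum exceeds $\gamma N$, so $|F|\ge\gamma N$. Erasing the labels of a set $T\subseteq S$ cannot increase the maximized quantity. Hence at least $(1+\gamma)|T|$ equations of $F$ involve a variable of $T$. Let $h(x)=\ln(1/p(x))\ge0$. Applying this fact to $T=\{x\in S:h(x)>z\}$ and integrating over $z\ge0$ gives
\[
\sum_{(i,j)\in F}\max\big(h(x_{ij}),h(y_{ij})\big)\ge(1+\gamma)\sum_{x\in S}h(x).
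\]
Multiplying by $\theta$ and exponentiating, we get $R(\ell)\prod_{x\in S}p(x)\ge\beta^{|F|}\geq\beta^{\gamma N}$. Since $z^z\ge e^{-1}$ on $[0,1]$ (with $0^0=1$), the unlabeled variables contribute
\[
\prod_{x\notin S}p(x)=\prod_uf_u(\bot)^{f_u(\bot)s_u}\ge e^{-N}.
\]
A violation therefore implies
\begin{equation}\label{eq:large}
Z\ge e^{-N}\beta^{\gamma N}=e^{(2\Delta+2)N}.
\end{equation}

\medskip
\noindent\underline{The expectation of $R(\ell)$.}~
Fix any $\ell$. For symbols $t,t'$ with $f_{a_j}(t)>0$ and $f_{b_j}(t')>0$, let
\[
g_j(t,t')=
\begin{cases}
\beta\min\big(f_{a_j}(t),f_{b_j}(t')\big)^{-\theta}&\text{if }t,t'\in\Z_q\text{ and }t'-t=c_j,\\
1&\text{otherwise.}
\end{cases}
\]
Then $R(\ell)=\prod_{i,j}g_j(\ell(x_{ij}),\ell(y_{ij}))$ is a nonnegative function of the independent strings $\ell\circ\sigma_{i,u}$. Each entry of each string appears in exactly one factor.

The string $\ell\circ\sigma_{i,u}$ is uniform among the strings of length $s_u$ with symbol frequencies $f_u$. Equivalently, it consists of $s_u$ independent samples from $f_u$, conditioned on having exactly these frequencies. By the standard bound on type classes~\cite[Theorem 11.1.4]{CT}, the conditioning event has probability at least $(s_u+1)^{-(q+1)}\ge e^{-s_u}$. Removing the conditioning from all the strings thus costs a factor of at most $e^{\Delta N}$, and makes the factors independent:
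\begin{equation}\label{eq:iid}
\Ex R(\ell)\le e^{\Delta N}\prod_{j=1}^m\bar g_j^{\,\Delta},
\end{equation}
where $\bar g_j$ is the mean of $g_j(t,t')$ for independent $t\sim f_{a_j}$ and $t'\sim f_{b_j}$.

Fix $j$. For $t\in\Z_q$, let $\alpha_t$ be the smaller and $\omega_t$ the larger of $f_{a_j}(t)$ and $f_{b_j}(t+c_j)$, and let $r_j=\sum_t\alpha_t\omega_t$. Then $\bar g_j\le1+\beta\sum_t\omega_t\alpha_t^{1-\theta}$. The terms of this sum with $\alpha_t\le\tau$ add up to at most $2\tau^{1-\theta}$, because $\sum_t\omega_t\le2$. The other terms add up to at most $r_j/\tau$. By the choice of $\tau$,
\[
\bar g_j\le1+\frac12+\frac{\beta r_j}{\tau}\le\exp\Big(\frac12+\frac{\beta r_j}{\tau}\Big).
\]
If each variable $u$ of $\calU$ independently draws a symbol from $f_u$, then equation $j$ is satisfied with probability $r_j$. Hence $\sum_jr_j\le\eta m$, and the choice of $\eta$ gives $\prod_j\bar g_j\le e^m$. Substituting in~\eqref{eq:iid} yields $\Ex R(\ell)\le e^{2\Delta N}$.

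\medskip
\noindent\underline{Summing over labelings.}~
Fix a profile $(f_u)$. For a labeling $\ell$ with this profile, $A(\ell)$ is the probability of obtaining $\ell$ when each $x\in X_u$ independently draws a symbol from $f_u$. So the numbers $A(\ell)$ sum to at most $1$ over the labelings with this profile. There are at most $\prod_u(s_u+1)^{q+1}\le e^N$ profiles, and therefore
\[
\Ex Z\le e^{(2\Delta+1)N}.
\]
By Markov's inequality, \eqref{eq:large} holds with probability at most $e^{-N}$. This proves (b).
\end{proof}

\end{document}
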